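\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{Definition}{Definition}

\title{\LARGE \bf Instance-Optimal Safe Certification of Systems with Uncertainty Dependent Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how many measurements are needed to certify control Lyapunov and control barrier inequalities when an unknown term enters both the dynamics and the safe set. Chekan and Langbort proposed a sufficient grid test for scalar systems, with no guarantee that it is ever passed. We replace it by an adaptive discretization that applies in any dimension, certifies the true safe set together with exponential stability, and measures only in a seed set or in a set already certified. Its cost is governed by an explicit quantity $T$ attached to the individual system. At failure probability $\delta$, it uses $O(T(\ln(1/\delta)+\ln\ln T))$ measurements to verify a given policy and $O(T(\ln(1/\delta)+\ln T))$ to design one. For Mat\'ern kernels, we prove a lower bound of order $T\ln(1/\delta)$ on each system with large $T$, even for learners that may measure at unsafe states. Finally, we show that neither additional term can be removed.
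\end{abstract}

\section{INTRODUCTION}

A controller that learns part of its model must keep the system stable and within its constraints while data are collected. This is harder when the constraint itself involves the unknown term, as with a limit on an unmodeled force. The states at which it is safe to measure are then unknown, and the barrier condition contains derivatives of a function of which only noisy values are observed. Our goal is to find the number of measurements that this problem requires. We first review the related work.

Stability is commonly certified with a Control Lyapunov Function (CLF). Berkenkamp et al.\ \cite{berk} check its decrease on a grid, using Gaussian process (GP) confidence intervals, and enlarge a level set as data arrive. Constraints are handled by Control Barrier Functions (CBFs) and their higher order versions \cite{nguyen,xiao}. Recent GP designs treat prescribed safe sets \cite{sang} and inner approximations of sets defined by a learned energy \cite{leung}.

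The closest work is that of Chekan and Langbort \cite{CL}, who formulated the problem studied here. Their Theorem~4 deduces the CLF and CBF inequalities from confidence bounds on a uniform grid. It is developed for a scalar state, relative degree one and a constraint linear in the unknown term, and it needs a second GP model for the square of that term. It gives no bound on the amount of data. Moreover, its test covers only an inner approximation of the safe set, and its fixed decrease margin cannot hold at the grid state nearest the origin.

The intervals in \cite{CL}, like the recent gradient bounds of \cite{rohr}, grow with the square root of the information gain. This factor is unavoidable for general kernels and adaptive designs \cite{hu}. The sample bounds for safe exploration in \cite{praj} are also worst-case bounds based on the information gain. Instance-dependent bounds, matched up to logarithmic factors, are known for level sets of linear functions \cite{mason} and for certified Lipschitz optimization \cite{bachoc}. These two results concern function values and place no safety restriction on sampling.

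We obtain the conclusion of \cite[Theorem~4]{CL} for any dimension, any relative degree and nonlinear constraints, and we determine its cost on each system. For Mat\'ern kernels, our upper and lower bounds differ by a constant and by an additive term next to $\ln(1/\delta)$, whose exact worst-case order we identify. The upper bound is achieved with safe measurements, whereas the lower bound allows arbitrary ones. To our knowledge, no such characterization was available for CLF-CBF certificates.

Several of our tools are borrowed. Estimation on adaptive dyadic partitions is standard in active learning \cite{minsker}, and $T$ is a sum over scales in the spirit of \cite{bachoc}. We also use the intersection-union principle \cite{berger}, the patching of controls from \cite{artstein}, and change of measure \cite{kcg}. The two additional terms are instances of phenomena discovered in \cite{farrell} and \cite{feige}.

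Section~\ref{s2} states the certificates and the problem. Section~\ref{s3} constructs confidence sets. Section~\ref{s4} presents the procedure and the main results, and Section~\ref{s5} concludes. Proofs are given in the Appendix.

\section{PRELIMINARIES}\label{s2}

Consider the system and the constraint set
\begin{align}
\dot x&=f(x)+g(x)u+d(x),\quad x\in\mathbb R^n,\ u\in\mathcal U,\\
\mathcal K&=\{x\mid h(x)+\mathcal F(d(x))\ge0\},
\end{align}
in which only $d$ is unknown. Fix an integer $r\ge1$. The maps $f,h,\mathcal F,d$ are $C^r$, $g$ is locally Lipschitz, and the origin is a known equilibrium: $f(0)=d(0)=0$.

We are given $V\in C^2$ and write $\mathcal C(c)=\{V\le c\}$. The set $\mathcal X=\mathcal C(\bar c)$ is a compact neighborhood of the origin. On it, $V$ lies between two positive multiples of $|x|^2$, and $\nabla V(x)\neq0$ for $x\ne0$.

Policies have the form $\pi(x)=\Pi(x,v(x))$, where $v(x)$ belongs to a compact convex set $\mathcal W\subset\mathbb R^m$. The known map $\Pi$ is locally Lipschitz, affine in $v$, takes values in $\mathcal U$, and satisfies $\Pi(0,v)=0$. We speak of \emph{verification} when $\mathcal W$ is a single point, so that the policy is given, and of \emph{design} otherwise. For a compact convex $\mathcal U\ni0$ one may take $\mathcal W=\mathcal U$ and $\Pi(x,v)=\min(1,L|x|)v$ with $L$ large.

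\subsection{ES-CLF and ECBF Conditions for a Known System}

Given positive gains $K_V,K_1,\dots,K_r$, let $\psi_0=h+\mathcal F(d)$ and, with $u=\Pi(x,v)$,
\begin{align*}
\psi_i&=\nabla\psi_{i-1}^\top(f+d)+K_i\psi_{i-1},\quad 1\le i<r,\\
\psi_r&=\nabla\psi_{r-1}^\top(f+gu+d)+K_r\psi_{r-1},\\
\dot{\mathcal V}&=\nabla V^\top(f+gu+d)+K_VV.
\end{align*}
The exponentially stabilizing CLF (ES-CLF) condition is $\dot{\mathcal V}<0$, and the exponential CBF (ECBF) condition is $\psi_r>0$. Put
\[
\mathcal E=\{x\mid \min_{i<r}\psi_i\ge0\}\subseteq\mathcal K,\qquad \mathcal S(c)=\mathcal E\cap\mathcal C(c).
\]
For $r=1$ we have $\mathcal E=\mathcal K$, and these are the conditions of \cite{CL} in strict form.

All these quantities depend on $d$ only through its \emph{jet} $J_xd=(\partial^\alpha d(x))_{|\alpha|\le r}$. We regard them as known continuous functions of $x$, $v$ and a jet $p=(p_\alpha)$. For $i<r$, the function $\psi_i(x,p)$ is $C^1$ and involves only orders $|\alpha|\le r-1$.

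\begin{Definition}
A value $v$ is \emph{good} for $(x,p)$ if either $\min_{i<r}\psi_i<0$, or both $\dot{\mathcal V}<0$ and $\psi_r>0$. A policy is \emph{valid at level $c$} if $v(x)$ is good for $(x,J_xd)$ at all $x\in\mathcal C(c)\setminus\{0\}$.
\end{Definition}

The good values form a convex set, and goodness is an open condition in $(x,p)$. Validity says that both inequalities hold on $\mathcal S(c)\setminus\{0\}$. Its consequence is standard.

\begin{proposition}\label{p:inv}
Suppose that $\nabla\psi_i^\top g\equiv0$ for $i\le r-2$, which is vacuous for $r=1$. Let $\pi$ be valid at level $c$ and locally Lipschitz near each point of $\mathcal S(c)\setminus\{0\}$. Then $\mathcal S(c)$ is forward invariant, and $V(x(t))\le e^{-K_Vt}V(x(0))$ on it.
\end{proposition}

\subsection{Partially Unknown Systems}

A \emph{measurement} at a state $z$ returns $\dot x-f-gu+\omega=d(z)+\omega$, with independent noise $\omega\sim\mathcal N(0,\sigma^2I)$. As in \cite{berk,CL}, the learner may select any state of the region that it has certified, and we do not model the motion between selected states.

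\begin{problem}
Starting from a seed set $\mathcal C(c_0)$, $0<c_0<\bar c$, produce a valid policy at each attainable level $c\in[c_0,\bar c)$ with as few measurements as possible. Measure only in the seed set and in sets $\mathcal S(c')$ already certified.
\end{problem}

\section{Local Confidence Sets}\label{s3}

\subsection{Basic assumptions}

Let $\mathcal H$ consist of the maps $\mathbb R^n\to\mathbb R^n$ that vanish at the origin and whose components lie in the reproducing kernel Hilbert space (RKHS) of a kernel $k$. Its norm is $\|\cdot\|$. Fix $\nu>r$ and let $s=\lceil\nu\rceil-1$.

\begin{assumption}\label{a1}
On bounded sets, the H\"older norm $C^{s,\nu-s}$ is at most a known multiple of the norm of $\mathcal H$. Moreover, $d\in\mathcal H$ and $\|d\|\le B$.
\end{assumption}

The first part holds for every sufficiently smooth kernel. The Lipschitz bound on $\partial d/\partial x$ used in \cite{CL} corresponds to $\nu=2$. By the \emph{Mat\'ern case} we mean that $k$ is the Mat\'ern kernel of noninteger smoothness $\nu$. Its RKHS is $H^{\nu+n/2}(\mathbb R^n)$ with an equivalent norm \cite{wendland}, so the first part follows from Sobolev embedding.

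\begin{assumption}\label{a2}
For a known $\kappa\in(0,1]$ the following hold.
(i) $\min_{i<r}\psi_i\ge\kappa$ on $\mathcal C(c_0)$.
(ii) At each $x\in\mathcal S(\bar c)$ with $V(x)\ge c_0/2$ there is a vector $\theta$, $|\theta|\le1$, with
\[
\nabla V^\top\theta\le-\kappa,\qquad \psi_i+\nabla\psi_i^\top\theta\ge\kappa\quad(i<r).
\]
\end{assumption}

Part (ii) is a constraint qualification that excludes cusps. It imposes no margin on $\dot{\mathcal V}$ or $\psi_r$. For $r=1$ it holds with some $\kappa$ whenever a continuous policy is valid at level $\bar c$: take a small multiple of the closed-loop velocity.

Let $\mathcal B$ be the set of all $d$ satisfying both assumptions. Constants denoted by $C$ depend only on the known data, including $n,B,\sigma,\kappa$. \emph{They do not depend on $d$, $c$ or $\delta$.}

\subsection{Estimating derivatives on a cube}

A \emph{cube of generation $j\ge0$} is a closed dyadic cube $Q$ of side $\ell=\ell(Q)=2^{-j}$ that meets $\mathcal X$. We write $tQ$ for its concentric dilation. A \emph{stencil} of $Q$ is a set
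\[
y+a\ell\{0,\dots,s\}^n\subset3Q,\qquad y\in a\ell\mathbb Z^n,
\]
where the constant $a$ is fixed by the following lemma.

\begin{lemma}\label{l:room}
There are constants $a\in(0,1)$ and $j_1$ such that, for all $d\in\mathcal B$ and $c\in[c_0,\bar c]$, the set $\mathcal S(c)$ is connected, and each cube of generation $j\ge j_1$ that meets it has a stencil on which
\[
V\le c-\kappa\ell/4,\qquad \min_{i<r}\psi_i\ge\kappa\ell/4.
\]
\end{lemma}

To \emph{process} $Q$, take $\lceil2n\sigma^2\beta_j\ell^{-2\nu}\rceil$ fresh measurements at each point $z$ of a stencil and let $\bar y_z$ be their average. The factor $\beta_j\ge1$ is chosen below. Let $\hat d_Q$ be the polynomial of degree at most $s$ in each variable that interpolates these averages. If $0\in7Q$, subtract from it its value at the origin. Define
\[
Z_Q=\ell^{-\nu}\max_z|\bar y_z-d(z)|.
\]

Errors are measured with the boxes
\begin{align*}
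P(x,w)=\{p\mid\ &|p_0|\le\min(|x|,w)\,w^{\nu-1},\\
&|p_\alpha|\le w^{\nu-|\alpha|}\ \text{for }1\le|\alpha|\le r\}.
\end{align*}
The factor $\min(|x|,w)$ makes it possible to certify decrease arbitrarily close to the origin. Note that
\begin{equation}\label{e:scale}
tP(x,w)\subseteq P(x,t^{1/(\nu-r)}w),\qquad t\ge1.
\end{equation}

\begin{lemma}\label{l:est}
There is a constant $C_0\ge1$ such that, for every processed cube $Q$ and all $x\in5Q$,
\[
J_x\hat d_Q-J_xd\in C_0(1+Z_Q)P(x,\ell).
\]
However the cubes and stencils are selected from earlier data,
\begin{equation}\label{e:tail}
\mathbb P(Q\text{ is processed},\,Z_Q>t)\le2n(s+1)^ne^{-\beta_jt^2}.
\end{equation}
\end{lemma}

Thus the confidence set
\[
I_Q(x)=J_x\hat d_Q+2C_0P(x,\ell)
\]
contains the true jet throughout $5Q$ when $Z_Q\le1$. Products such as $d\,\partial d/\partial x$ need no separate model.

\section{Exponential CLF-CBF Constraints on an Adaptive Discretization}\label{s4}

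A processed cube $R$ \emph{clears} a state $x\in(R\cap\mathcal X)\setminus\{0\}$ if a single $v\in\mathcal W$ is good for $(x,p)$ for all $p\in I_R(x)$. Let $c_R$ be the infimum of $V$ over the states of this set that $R$ does not clear, with $\inf\emptyset=\infty$.

For $\delta\in(0,1/2]$ and sufficiently large constants $j_0$ and $C_1$, set
\[
\beta_j=\ln\frac{C_1}{\delta}+\begin{cases}2\ln(j+1)&\text{for verification},\\ (n+1)j&\text{for design}.\end{cases}
\]

The procedure keeps a list of active cubes, each with a numerical key. Initially the list holds one cube of generation $j_0$ containing the origin, with any stencil and key $0$. The following steps are repeated.
\begin{enumerate}
\item Let $\hat c$ be the minimum of $\bar c$ and the active keys. Announce all levels in $[c_0,\hat c)$. Stop if $\hat c=\bar c$.
\item Remove from the list a cube $R$ of smallest key, and process it on its assigned stencil.
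\item Activate the children of $R$. If $R$ has generation $j_0$, also activate the cubes of that generation that touch $R$ and were never activated before.
\item For each new cube $Q$, \emph{approve} those of its stencils on which $\min_{i<r}\psi_i(z,J_z\hat d_R)\ge\kappa\ell(Q)/8$. Assign to $Q$ an approved stencil minimizing
\[
\lambda_Q=\max_zV(z)+\kappa\ell(Q)/4,
\]
with $\lambda_Q=\infty$ if there is none. The key of $Q$ is $\max(\lambda_Q,c_R)$ if $Q$ is a child of $R$, and $\lambda_Q$ otherwise.
\end{enumerate}

A value $v$ with which $R$ clears $x$ remains good for $I_R(\cdot)$ on an open neighborhood of $x$ in $5R\setminus\{0\}$. The announced policy is obtained by averaging these values with a smooth partition of unity on the union of the neighborhoods. Elsewhere $v(\cdot)$ is arbitrary. Let $N_c$ be the number of measurements taken before level $c$ is first announced.

The next definition refers to the true system and involves no data.

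\begin{Definition}
A cube $Q$ is \emph{critical} at level $c$ if it contains a state $x\in\mathcal C(c)\setminus\{0\}$ at which no single $v$ is good for all jets in $J_xd+P(x,\ell(Q))$. The \emph{certification cost} is
\[
T=T(d,c)=1+\sum_{Q\text{ critical}}\ell(Q)^{-2\nu}.
\]
\end{Definition}

\begin{theorem}\label{t:main}
Let $d\in\mathcal B$.

(a) With probability at least $1-\delta$, every announced policy is valid at the levels announced with it, and every measurement is taken in $\mathcal C(c_0)$ or in $\mathcal S(c)$ for an already announced $c$.

(b) For every $c\in[c_0,\bar c)$,
\[
\mathbb EN_c\le CT\cdot\begin{cases}\ln(1/\delta)+\ln\ln(3T)&\text{for verification},\\ \ln(1/\delta)+\ln T&\text{for design}.\end{cases}
\]
\end{theorem}

By Proposition~\ref{p:inv}, part (a) gives invariance and exponential attraction of the true set $\mathcal E\cap\mathcal C(c)$. Part (b) holds for all levels in a single run, without knowledge of $T$. Assumption~\ref{a2} serves only to keep the measurements safe. If measuring anywhere is allowed, we may activate all cubes of generation $j_0$ at once, use arbitrary stencils and put $\lambda_Q=0$. The validity and cost claims then hold without it.

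Computing $c_R$ involves only known functions and a polynomial, and requires no measurements. It need not be exact. If it is underestimated by at most $\varepsilon$, for instance by a grid test with a Lipschitz margin, the same proof gives the theorem with $T(d,c+\varepsilon)$ for $c+\varepsilon<\bar c$.

We now compare with arbitrary methods. A \emph{learner} for level $c$ is an adaptive, possibly randomized rule that measures anywhere in $\mathbb R^n$ and may stop and return a policy. Let $N$ be its total number of measurements. It is \emph{sound at $b$} if, when the unknown term is $b$, it returns an invalid policy with probability at most $\delta$. It \emph{succeeds at $b$} if it returns a policy with probability at least $1/2$.

\begin{theorem}\label{t:low}
Consider the Mat\'ern case, with $\eta\in(0,1]$ and $\delta\le(6m+6)^{-2}$. Let $d\in\mathcal B$ and $c\in[c_0,\bar c)$. Every learner that succeeds at $d$ and is sound at all $b$ with $\|b-d\|\le\eta$ satisfies
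\[
\mathbb E_dN\ge C_\eta^{-1}\,(T(d,c)-C_\eta)\ln(1/\delta),
\]
where $C_\eta$ depends only on $\eta$ and the known data.
\end{theorem}

The learner may be tailored to $d$ and $c$. For $d$ at distance more than $\eta$ from the complement of $\mathcal B$, the bound covers every learner that is sound on $\mathcal B$ and succeeds at $d$. The two theorems then agree up to a constant when $T\ge2C_\eta$ and $\delta\le1/\ln(3T)$ for verification, or $\delta\le1/T$ for design. For fixed $\delta$, no method can close the remaining gap on all systems.

\begin{theorem}\label{t:gap}
Consider the Mat\'ern case with $n=r=1$ and $\delta\le1/16$. There are a verification problem and a design problem with the following property. Suppose that, for each $c$, a learner is sound on $\mathcal B$ and succeeds at every $d\in\mathcal B$ with $T(d,c)<\infty$. Then, along a sequence of pairs $(d,c)$ with $\|d\|\to0$ and $T\to\infty$,
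\[
\mathbb E_dN\ge C^{-1}T\cdot\begin{cases}\ln\ln T&\text{for verification},\\ \ln T&\text{for design}.\end{cases}
\]
\end{theorem}

To turn $T$ into rates, define the margin of the true system by
\[
\Delta(x)=\max\Big\{-\min_{i<r}\psi_i,\ \max_{v}\min\big(-\dot{\mathcal V}/|x|^2,\psi_r\big)\Big\}.
\]

\begin{proposition}\label{p:rate}
Let $\mathcal F\in C^{r+1}$ and $\varepsilon\in(0,1]$.

(a) If $\Delta\ge\varepsilon$ on $\mathcal C(c)\setminus\{0\}$, then $T\le C\varepsilon^{-(2\nu+n)/(\nu-r)}$. If $\Delta(x)\ge\varepsilon+|x-x_0|^2$ there and $\nu\ge r+2$, then $T\le C\varepsilon^{-2\nu/(\nu-r)}$.

(b) In verification, let $\Omega\subseteq\mathcal C(c)$ be the set where $\psi_r>0$ and where $\min_{i<r}\psi_i$, $|\nabla\mathcal F(d)|$, $|f+d|$ and $|f+g\pi+d|$ are all at least $\kappa$. Then
\[
CT\ge\int_\Omega\psi_r^{-\frac{2\nu+n}{\nu-r}}dx+\sup_\Omega\psi_r^{-\frac{2\nu}{\nu-r}}.
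\]
\end{proposition}

Part (b) matches the first exponent when $\psi_r$ is of order $\varepsilon$ on a fixed ball in $\Omega$, and the second when this happens at one point. The second exponent does not depend on the dimension.

For comparison, take the Mat\'ern case with $n=r=1$. After $N$ measurements, the derivative interval of \cite{CL} has width at least of order $N^{-(\nu-3/2)/(2\nu+1)}$ somewhere in any fixed interval, whatever the design (see the Appendix). For $\nu=5/2$, making it uniformly smaller than $\varepsilon$ takes order $\varepsilon^{-6}$ measurements or more, whereas $T=O(\varepsilon^{-4})$. For $\nu=3/2$ it does not shrink uniformly at all, whereas $T=O(\varepsilon^{-8})$.

\section{Summary and Conclusion}\label{s5}

We gave a safe procedure that certifies ES-CLF and ECBF inequalities on a set defined by the unknown dynamics. For Mat\'ern kernels its cost is optimal on each system, up to a constant and an additional term whose order cannot be improved. Optimality concerns these inequalities for the given $V$ and gains, and learners without further structural knowledge of $d$, such as a sparsity pattern implied by a relative degree $r\ge2$. Our constants grow with the dimension. Travel time, computation and lower bounds for analytic kernels are left for future work.

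\section*{APPENDIX}

\textbf{Proof of Proposition \ref{p:inv}}

\begin{proof}
The closed-loop field is $O(|x|)$, so trajectories neither reach nor leave the origin in finite time. Let $x(t_0)\in\mathcal S(c)\setminus\{0\}$. By continuity, $\dot V\le-K_VV$ and $\psi_r\ge0$ for a short time after $t_0$. Along the trajectory, $\dot\psi_{i-1}+K_i\psi_{i-1}=\psi_i$ for $1\le i\le r$. Integrating successively for $i=r,\dots,1$ shows that $\psi_{r-1},\dots,\psi_0$ stay nonnegative during this time. Hence the trajectory stays in $\mathcal S(c)$ for a short time. Since this set is compact, there is no first exit time, and the decay estimate follows.
\end{proof}

\textbf{Proof of Lemma \ref{l:room}}

\begin{proof}
Let $x$ minimize $V$ on a connected component of $\mathcal S(c)$. If $V(x)\ge c_0/2$, a short segment in direction $\theta$ stays in $\mathcal S(c)$ and lowers $V$. If $0<V(x)<c_0/2$, so does a short segment in direction $-\nabla V$. Thus $x=0$, and there is only one component.

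By Assumption~\ref{a1}, the gradients of $V$ and of $x\mapsto\psi_i(x,J_xd)$, $i<r$, are equicontinuous and bounded by some $L_0\ge1$ near $\mathcal X$, uniformly in $d\in\mathcal B$. Take $x\in Q\cap\mathcal S(c)$. If $V(x)\ge c_0/2$, put $y=x+\ell\theta/2$. Then
\begin{align*}
V(y)&\le c-\kappa\ell/2+o(\ell),\\
\psi_i(y)&\ge(1-\ell/2)\psi_i(x)+\kappa\ell/2-o(\ell),
\end{align*}
uniformly. For small $\ell$ this gives $V(y)\le c-3\kappa\ell/8$ and $\psi_i(y)\ge3\kappa\ell/8$. If $V(x)<c_0/2$, the point $y=x$ has these properties for small $\ell$. The required inequalities therefore hold on the ball of radius $\kappa\ell/(8L_0)$ about $y$. This ball lies in $3Q$ and contains a stencil if $a=\kappa/(8L_0(s+1)\sqrt n)$.
\end{proof}

\textbf{Proof of Lemma \ref{l:est}}

\begin{proof}
Let $q$ be the Taylor polynomial of $d$ of degree $s$ at the center of $Q$. On $7Q$ we have $|\partial^\alpha(d-q)|\le C\ell^{\nu-|\alpha|}$ for $|\alpha|\le s$, and $s\ge r$. The interpolant minus $q$ interpolates values of size at most $(C+Z_Q)\ell^\nu$. By scaling, the Lagrange basis has derivatives bounded by $C\ell^{-|\alpha|}$ on $7Q$. Hence
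\[
|\partial^\alpha(\hat d_Q-d)|\le C(1+Z_Q)\ell^{\nu-|\alpha|}\quad\text{on }7Q.
\]
Subtracting the value at the origin at most doubles the constant, since $d(0)=0$.

If $0\in7Q$, the error vanishes at the origin, and integrating its gradient gives the bound $C(1+Z_Q)|x|\ell^{\nu-1}$. Otherwise $|x|\ge\ell$ on $5Q$. This proves the inclusion.

Given the earlier data, each of the $n(s+1)^n$ coordinates of the averaged noise is centered Gaussian with variance at most $\ell^{2\nu}/(2n\beta_j)$. If $Z_Q>t$, one of them exceeds $t\ell^\nu/\sqrt n$ in absolute value. This gives (\ref{e:tail}).
\end{proof}

\textbf{Proof of Theorem \ref{t:main}}

\begin{proof}
\emph{Step 1: approved stencils.} Let $G$ be the event that $Z_R\le j$ for every processed cube $R$, where $j$ is its generation. There are at most $C2^{nj}$ cubes of generation $j$. By (\ref{e:tail}), for large $C_1$,
\[
\mathbb P(G^c)\le C\sum_{j\ge1}2^{nj}(\delta/C_1)^{j^2}\le\delta/2.
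\]
If $R$ activates a cube $Q$ of generation $j$ and side $\ell$, then $3Q\subset5R$ and $\ell(R)\le2\ell$. For $i<r$, the function $\psi_i$ involves only orders below $r$. On $G$, Lemma~\ref{l:est} thus gives, for $z\in3Q$,
\[
|\psi_i(z,J_z\hat d_R)-\psi_i(z,J_zd)|\le C(1+j)\ell^{\nu-r+1}.
\]
Since $\nu>r$, we can fix $j_0\ge\max(j_1,1)$ so that the right side is at most $\kappa\ell/8$ for all $j\ge j_0$, and so that the initial stencil lies in $\mathcal C(c_0)$. On $G$, every approved stencil then lies in $\mathcal E$, and the stencils of Lemma~\ref{l:room} are approved. Consequently, for each activated cube other than the first and each $c\in[c_0,\bar c]$,
\begin{equation}\label{e:key}
Q\cap\mathcal S(c)\ne\emptyset\ \Longrightarrow\ \lambda_Q\le c.
\end{equation}
When such a cube is processed, its stencil satisfies $V<\lambda_Q\le\hat c$. Each of its points therefore lies in $\mathcal C(c_0)$ or in an announced $\mathcal S(c)$.

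\emph{Step 2: coverage.} We claim that, on $G$, whenever $c$ is announced, each state of $\mathcal S(c)\setminus\{0\}$ has been cleared. At that moment no active key is at most $c$. In particular, the initial cube has been processed.

Suppose that an unprocessed cube of generation $j_0$ meets $\mathcal S(c)$. By connectedness, some point of $\mathcal S(c)$ belongs to both a processed and an unprocessed cube of this generation. The latter is active and has key at most $c$ by (\ref{e:key}), a contradiction.

So each $x\in\mathcal S(c)\setminus\{0\}$ lies in a processed cube. Let $R$ be a smallest one. If $R$ does not clear $x$, then $c_R\le c$. A child of $R$ containing $x$ is then active with key at most $c$, again a contradiction.

\emph{Step 3: validity.} In design, (\ref{e:tail}) shows that $Z_R\le1$ for all processed cubes, except with probability
\[
C\sum_j2^{nj}e^{-(n+1)j}\delta/C_1\le\delta/2.
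\]
All confidence sets then contain the true jets. By Step 2, the policy at each $x\in\mathcal S(c)\setminus\{0\}$ is an average of good values, so it is valid.

In verification we use a single witness. Call $x\in\mathcal X\setminus\{0\}$ bad if the given policy is not good for $(x,J_xd)$. The bad states form a deterministic, relatively closed set, which is contained in $\mathcal E$. Assume that it is nonempty, since otherwise there is nothing to prove. Let $x^*$ be a bad state in $\mathcal C(c_0)$ if there is one, and a bad state minimizing $V$ otherwise.

If the policy is invalid at a level $c\ge c_0$, then $x^*\in\mathcal S(c)$. By Step 2, a false announcement on $G$ requires some cube $R\ni x^*$ to clear $x^*$, and this forces $Z_R>1$. At most $2^n$ cubes of each generation contain $x^*$. The probability is thus at most $C\sum_j(j+1)^{-2}\delta/C_1\le\delta/2$. This proves (a).

\emph{Step 4: cost.} Assume $T<\infty$. Every cube processed before $c$ is announced has key at most $c$. It therefore has generation $j_0$, or it is a child of a processed cube $R$ with $c_R\le c$. Cubes of the first kind cost at most $C\ln(1/\delta)$ in total.

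Let $R$ have generation $j$, and suppose that $c_R\le c$. The uncleared states are relatively closed and $c>0$, so some $x\in R\cap\mathcal C(c)$, $x\neq0$, is not cleared. By Lemma~\ref{l:est},
\[
I_R(x)\subseteq J_xd+C_0(3+Z_R)P(x,\ell(R)).
\]
By (\ref{e:scale}), the $i$-th ancestor of $R$ is then critical whenever $i\le j$ and $2^{i(\nu-r)}\ge C_0(3+Z_R)$.

Let $A(R)$ be the nearest ancestor of $R$, possibly $R$ itself, that is critical or has generation $0$. Let it be $i$ generations above $R$. Both $A(R)$ and $i$ are deterministic. If $i\ge1$, the inequality $c_R\le c$ forces $C_0(3+Z_R)>2^{(i-1)(\nu-r)}$. So, by (\ref{e:tail}), for all $i\ge0$,
\[
\mathbb P(R\text{ is processed},\,c_R\le c)\le C\exp(-4^{i(\nu-r)}/C).
\]
Processing the children of $R$ costs at most $C2^{2\nu j}\beta_{j+1}$. A cube $A$ of generation $j_A$ has at most $2^{ni}$ descendants $i$ generations below it, and $\beta_{j_A+i+1}\le C(i+1)\beta_{j_A}$. The expected cost due to all $R$ with $A(R)=A$ is thus at most
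\[
C2^{2\nu j_A}\beta_{j_A}\sum_{i\ge0}(i+1)2^{(n+2\nu)i}e^{-4^{i(\nu-r)}/C},
\]
and the series converges. Finally, $\sum_A2^{2\nu j_A}\le CT$, and $j_A\le\log_2T$ for each such $A$. Inserting the definition of $\beta_j$ proves (b).
\end{proof}

\textbf{Proof of Theorem \ref{t:low}}

\begin{proof}
Constants may now depend on $\eta$. Assume $\mathbb E_dN<\infty$, and let $\mu(D)$ be the expected number of measurements in a set $D$ under $d$. Wald's identity and data processing give, as in \cite[Lemma~1]{kcg},
\begin{equation}\label{e:kl}
\frac1{2\sigma^2}\int|e|^2d\mu\ge\mathrm{kl}\big(\mathbb P_d(E),\mathbb P_{d+e}(E)\big)
\end{equation}
for each event $E$ determined by the stopped run. Here $\mathrm{kl}$ is the binary relative entropy.

\emph{Step 1: realizing a jet.} We show that there are constants $L\ge1$ and $w_0>0$ with the following property. For $x\in\mathcal X\setminus\{0\}$, $w\le w_0$ and $p\in P(x,w)$, there is $e\in\mathcal H$ with
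\begin{equation}\label{e:bump}
\|e\|\le\eta,\quad|e|\le Cw^\nu,\quad e(y)=0\text{ if }|y-x|\ge3Lw,
\end{equation}
such that $J_x(d+e)$ and $J_xd+p$ have the same good values.

Fix a smooth $\chi$ with values in $[0,1]$, supported in the open unit ball and equal to one on the ball of radius $1/2$. By Fourier scaling, each fixed $\phi\in C_c^\infty$ satisfies
\begin{equation}\label{e:sob}
\|\phi(\cdot/w)\|_{H^{\nu+n/2}}\le C_\phi w^{-\nu},\qquad w\le1.
\end{equation}
If $|x|\ge Lw$, take
\[
e(y)=\chi\Big(\frac{y-x}{Lw}\Big)\sum_{|\alpha|\le r}\frac{p_\alpha}{\alpha!}(y-x)^\alpha,
\]
so that $e(0)=0$ and $J_xe=p$. If $|x|<Lw$, take
\[
e(y)=\chi\Big(\frac{y}{2Lw}\Big)\frac{x^\top y}{|x|^2}\,p_0,
\]
so that $e(0)=0$ and $e(x)=p_0$. In both cases, when $2Lw\le1$, (\ref{e:sob}) gives $\|e\|\le C'L^{r-\nu}$ with $C'$ independent of $L$. A large $L$ yields (\ref{e:bump}).

It remains to compare the good values in the second case. At the origin, for any jet with zero value, the velocity vanishes and
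\[
\psi_i=K_1\cdots K_i\,(h(0)+\mathcal F(0))>0,\qquad 0\le i\le r.
\]
Both of our jets are bounded by $C$ and have value at most $C|x|$. By uniform continuity, all $\psi_i$ are positive for both if $w_0$ is small. Goodness then reduces to $\dot{\mathcal V}<0$, which depends only on their common value.

\emph{Step 2: one critical cube.} Let $Q$ be critical with side $\ell\le w_0$, and let $x=x_Q$ be a state as in the definition. Let $D$ be the set of jets in $J_xd+P(x,\ell)$ with $\min_{i<r}\psi_i\ge0$. It is compact and nonempty. Put $\varphi(v,p)=\min(-\dot{\mathcal V},\psi_r)$, which is concave in $v$.

For each $\epsilon>0$, the compact convex sets $\{v\in\mathcal W\mid\varphi(v,p)\ge\epsilon\}$, $p\in D$, have no common point. By Helly's theorem, some $m+1$ of them have none. Letting $\epsilon\to0$ along a sequence on which these jets converge, we obtain $m+1$ jets in $D$ for which no $v$ is simultaneously good.

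With probability at least $1/2$ under $d$, a policy is returned, and its value $v(x)$ fails for one of these jets. For one fixed jet, this event $E$ has probability at least $\alpha_0=1/(2m+2)$. Let $e$ be the corresponding perturbation from Step 1. Soundness gives $\mathbb P_{d+e}(E)\le\delta$.

We have $\mathrm{kl}(\alpha,\beta)\ge\alpha(\ln(\alpha/\beta)-1)$ and $\sqrt\delta\le\alpha_0/3$. The right side of (\ref{e:kl}) is thus at least $(\alpha_0/2)\ln(1/\delta)$. Hence the ball $B_Q$ of radius $3L\ell$ about $x_Q$ satisfies
\begin{equation}\label{e:ball}
\mu(B_Q)\ge C^{-1}\ell^{-2\nu}\ln(1/\delta).
\end{equation}

\emph{Step 3: all scales together.} Take any finite family of critical cubes of side at most $w_0$. Go through it in order of increasing side, and keep a cube if its ball is disjoint from the balls kept so far. Charge every cube to a kept cube of no larger side whose ball meets its own.

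A cube of side $2^i\ell(Q)$ charged to $Q$ has a point within distance $6L2^i\ell(Q)$ of $x_Q$. There are at most $C$ such cubes for each $i\ge0$. Their total contribution to $T$ is at most
\[
C\ell(Q)^{-2\nu}\sum_{i\ge0}2^{-2\nu i}\le C\ell(Q)^{-2\nu}.
\]
The kept balls are disjoint, so by (\ref{e:ball}) the family contributes at most $C\,\mathbb E_dN/\ln(1/\delta)$. Take the supremum over finite families. Cubes of side above $w_0$ contribute at most $C$, and the theorem follows.
\end{proof}

\textbf{Proof of Theorem \ref{t:gap}}

\begin{proof}
In both problems, $f=\mathcal F=0$, $g=1$, $V=x^2/2$, $K_V=2$, $K_1=1$, $\mathcal U=\mathbb R$, $\mathcal X=[-3,3]$, $c_0=1/100$ and $h>0$. Assumption~\ref{a2} holds for all $d$ with a fixed small $\kappa$, by taking $\theta$ to be a small multiple of $-\mathrm{sign}\,x$.

\emph{Verification.} Let $h=1$, $c=2$, $\pi(x)=-x(1+|x-1|)$ and $d_t(x)=-tx\chi(x/8)$. On $\mathcal X$,
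\[
\dot{\mathcal V}=-x^2(t+|x-1|).
\]
The policy is invalid for $t=0$. For small $t>0$, a cube is critical exactly when it contains a nonzero state of $\mathcal C(c)$ with
\[
t+|x-1|\le\min(1,\ell/|x|)\,\ell^{\nu-1}.
\]
There are $O(1)$ such cubes in each generation, and the smallest have $\ell^\nu$ of order $t$. So $T$ is of order $t^{-2}$.

Suppose that $\mathbb E_{d_t}N\le n_t/4$ for all small $t$, where $n_t=\epsilon t^{-2}\ln\ln(1/t)$. By Markov's inequality, a policy is returned by time $n_t$ with probability at least $1/4$. Each measurement has relative entropy at most $Ct^2$ between $d_t$ and $0$. By soundness at $0$ and Pinsker's inequality, for a large constant $C'$, a return by time $t^{-2}/C'$ has probability at most $1/8$ under $d_t$.

The event $E_t$ of a return at a time in $(t^{-2}/C',n_t]$ therefore has $\mathbb P_{d_t}(E_t)\ge1/8$. Apply (\ref{e:kl}) to the run truncated at $n_t$, with $\mathrm{kl}(\alpha,\beta)\ge\alpha\ln(1/\beta)-\ln2$. This gives
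\[
\mathbb P_0(E_t)\ge2^{-8}(\ln(1/t))^{-8C\epsilon}.
\]
For $t_i=\exp(-i^2)$ and large $i$, these events are disjoint. If $16C\epsilon\le1$, their probabilities have infinite sum, a contradiction.

\emph{Design.} Let $\Pi(x,v)=-vx$ and $\mathcal W=[0,3]$. Put $A=2\nu+2$, $x_i=1-1/i$, $t_i=i^{-A}$, and
\begin{align*}
\zeta(x)&=\inf_{i\ge2}(t_i+|x-x_i|),\\
h(x)&=\exp\int_0^x\frac{dy}{|y|+\zeta(y)}.
\end{align*}
For $x<0$, goodness means $\dot x>-x$. For $x>0$ it means
\begin{equation}\label{e:window}
-x-\zeta(x)<-vx+d(x)<-x.
\end{equation}
For large $M$, take $c=V(x_{2M})$ and
\[
d_\xi(x)=\sum_{M<i\le2M}\xi_it_i\chi\big(10M^2(x-x_i)\big),\quad\xi_i\in\{0,1\}.
\]
The summands have disjoint supports, $|d_\xi(x)|\le|x|/4$, and $\|d_\xi\|\le CM^{1-A+2\nu}\to0$ by (\ref{e:sob}).

Let $\rho=\min(|x|,\ell)\ell^{\nu-1}$. A value of $v$ slightly above $1+d_\xi(x)/x+\rho/|x|$ is good for the whole box unless $x>0$ and $\zeta(x)\le2\rho$. In that case no value is. For $x\le x_{2M}$, the infimum defining $\zeta$ is attained at some $i\le2M$, because $t_{2M}\le x_{2M+1}-x_{2M}$. A critical cube therefore lies within $2\ell$ of some $x_i$ with $i\le2M$ and $t_i\le2\ell^\nu$. Hence
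\[
T\le C\sum_{2\le i\le2M}t_i^{-2}\le CM^{2A+1}.
\]
The cubes containing $x_{2M}$ show that $T\to\infty$.

Since $\zeta(x_i)\le t_i$, the intervals of $v$ given by (\ref{e:window}) at $x_i$ are disjoint for $\xi_i=0$ and $\xi_i=1$. A valid policy thus determines $\xi$. Draw $\xi$ uniformly, and assume $\mathbb EN<\infty$. The learner recovers $\xi$ with probability at least $1/2-\delta\ge1/4$.

Each measurement depends on at most one bit, so the bits are independent given the run. Let $\Lambda_i$ be the log-likelihood ratio of the true value of bit $i$ against the other value. Given the run, any guess of this bit errs with probability at least $e^{-|\Lambda_i|}/2$. It follows that
\[
\mathbb E\exp\Big(-\tfrac12\sum_ie^{-|\Lambda_i|}\Big)\ge\tfrac14.
\]
So, with probability at least $1/8$, we have $\sum_ie^{-|\Lambda_i|}\le2\ln8<5$. On that event, Jensen's inequality gives $\sum_i|\Lambda_i|\ge M\ln(M/5)$.

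On the other hand, $\mathbb Ee^{-\Lambda_i}\le1$, so $\mathbb E|\Lambda_i|\le\mathbb E\Lambda_i+2$. Wald's identity gives $\sum_i\mathbb E\Lambda_i\le M^{-2A}\mathbb EN/(2\sigma^2)$. Therefore
\[
\mathbb EN\ge2\sigma^2M^{2A+1}\big(\tfrac18\ln(M/5)-2\big).
\]
For large $M$, some $\xi$ has $\mathbb E_{d_\xi}N\ge C^{-1}T\ln T$.
\end{proof}

\textbf{Proof of Proposition \ref{p:rate}}

\begin{proof}
(a) We have $|\nabla V|\le C|x|$. Adding a jet from $P(x,\ell)$ thus changes $\dot{\mathcal V}/|x|^2$ and each $\psi_i$ by at most $C\ell^{\nu-r}$. So a critical cube contains a state with $\Delta(x)\le C\ell^{\nu-r}$, and $\ell^{\nu-r}\ge\varepsilon/C$. There are at most $C\ell^{-n}$ cubes of side $\ell$. In the second case the critical ones lie within $C\ell$ of $x_0$, so there are at most $C$ of them. Summing the geometric series gives both bounds.

(b) The derivatives of order $r$ do not enter $\psi_i$ for $i<r$. They enter $\psi_r$ only through the linear form
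\[
\nabla\mathcal F(d)^\top D^rd\,[f+g\pi+d,\,f+d,\dots,f+d].
\]
A symmetric tensor product of nonzero vectors is nonzero. By compactness, this form has norm at least $1/C$ on $\Omega$. Hence every cube that contains $x\in\Omega$ and has $\ell^{\nu-r}\ge C\psi_r(x)$ is critical. If $\psi_r(x)\le1/C$, the smallest such side is of order $\psi_r(x)^{1/(\nu-r)}$. This bounds the supremum, and it gives
\[
\psi_r(x)^{-\frac{2\nu+n}{\nu-r}}\le C+C\sum_{Q\ni x\text{ critical}}\ell(Q)^{-2\nu-n}.
\]
Integration over $\Omega$ completes the proof.
\end{proof}

\textbf{Width of the derivative interval of \cite{CL}}

\begin{proof}
That width is at least a constant times $\sqrt{\gamma_N}\,\sigma_{\partial d}(x)$, where $\gamma_N$ is the maximum information gain. For measurement points $z_1,\dots,z_N$, the posterior deviation satisfies
\[
\sigma_{\partial d}(x)^2=\sup_e\frac{e'(x)^2}{\|e\|^2+\sigma^{-2}\sum_te(z_t)^2},
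\]
with the supremum over the RKHS. The same formula with $e(x)^2$ gives $\sigma_d(x)^2$.

Let $w=N^{-1/(2\nu+1)}$. For large $N$, any fixed interval has a subinterval of length $w$ with at most $CNw$ measurement points. By (\ref{e:sob}), a bump of height $w^\nu$ on it makes the denominator at most $C$. Hence $\max\sigma_{\partial d}\ge w^{\nu-1}/C$ and $\max\sigma_d\ge w^\nu/C$ for every design of at most $N$ points. Sampling $N$ times at a maximizer of $\sigma_d$ then shows that $\gamma_N\ge Nw^{2\nu}/C=1/(Cw)$. The largest width is therefore at least $w^{\nu-3/2}/C$.
\end{proof}

\end{document}
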